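# Multiplicative weights in logarithmic space, with applications to games and graph coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiplicative weights method solves a matrix game in a logarithmic number of rounds. Each round averages over all strategies, so the direct simulation uses space $O(\log^2 n)$. We show how to run a version of the method deterministically in logarithmic space, provided that its feedback can be estimated from samples in a sense that we make precise. We give two applications, both for an arbitrary fixed $\epsilon>0$. The first computes $\epsilon$-optimal strategies for any zero-sum game given by a matrix with entries in $[0,1]$. The second carries out both the semidefinite programming and the rounding of the Karger-Motwani-Sudan algorithm in logarithmic space. It properly colors all but $\epsilon n$ vertices of a 3-colorable graph of maximum degree $\Delta$, using $O(\min\{\Delta^{1/3+\epsilon},n^{1/4+\epsilon}\})$ colors.

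## 1 Introduction

An approximation algorithm based on semidefinite programming (SDP) first computes vectors and then rounds them. Engebretsen, Indyk and O'Donnell [EIO02] derandomized the rounding in the coloring algorithm of Karger, Motwani and Sudan [KMS98]. They used two observations: few dimensions suffice, and the rounding tests need very little memory. Sivakumar [Siv02] also exploited the second observation. Both papers take the vectors as given.

In this paper we ask whether the vectors themselves can be found with very little memory. Coloring is a demanding test. If an $\epsilon$ fraction of the edge constraints is violated, every vertex may be left with $\epsilon\Delta$ bad edges, and the exponent $1/3$ is lost. The algorithm must therefore seek out rare violated constraints, solve again, and repeat. This is what the multiplicative weights method does. Even in its basic setting, a zero-sum game, the best space bound we know of is $O(\log^2 n)$.

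We give a deterministic logarithmic-space implementation of the method for a class of feedback rules that we call local (Theorem 1). For every fixed $\epsilon>0$, it yields deterministic logarithmic-space algorithms for the following tasks.

- Given a matrix with rational entries in $[0,1]$, find strategies for both players that are optimal up to an additive $\epsilon$ (Theorem 2).
- Given a $q$-colorable graph, for fixed $q\ge3$, delete at most $\epsilon n$ vertices and find vectors that satisfy *every* remaining constraint of the coloring SDP within $\epsilon$ (Theorem 3).
- Given such a graph, properly color all but $\epsilon n$ vertices with $O(\Delta^{1-2/q+\epsilon})$ colors. For $q=3$, $O(n^{1/4+\epsilon})$ colors also suffice (Theorem 4).

In particular, an independent set of size $\Omega(n^{3/4-\epsilon})$ in a 3-colorable graph can be found in logarithmic space. Up to $\epsilon$, these are the exponents of [KMS98].

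The colorings are partial, like the semicolorings of [KMS98, EIO02]. Repeating the algorithm colors every vertex in space $O(\log^2 n)$, but we do not know how to do so in logarithmic space. The running times are polynomials whose degree depends on $\epsilon$.

### 1.1 Our techniques

We regard strategies or constraints as edges of a graph. A short seed gives each edge $e$ a number $h(e)\in(0,1]$, and in round $t$ we would like to select $e$ if $h(e)$ is below its weight. The weight can only be estimated, so some selections are wrong. We keep these errors from compounding by *defining* the play in round $t$ to be the frequency, over all seeds, with which each edge is actually selected. This frequency can be estimated even when it is tiny. The seeds that select $e$ are typically dense in the explicit set of seeds with small $h(e)$, and we sample that set by an expander walk.

Weights change by at most a factor of 2 per round. Hence $\ell$ rounds in advance we can draw up, at each vertex, a list of $2^{O(\ell)}$ candidate edges. A candidate is named by $O(\ell)$ bits. As a result, a recursive call that goes $\ell$ rounds into the past leaves $O(\ell)$ bits on the stack, and the whole stack has logarithmic size.

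For SDP we apply the same idea to the dimension. To advance the vectors by $\ell$ rounds, we first reduce them to dimension $2^{O(\ell)}$. Dimensionality reduction thus takes place inside the solver, at every time scale.

### 1.2 Previous work

For multiplicative weights in games and SDP see [GK95, FS99, AK16]. Games have $\epsilon$-optimal strategies that are uniform on multisets of size $O(\log n)$ [Alt94, LY94], and enumerating these takes space $O(\log^2 n)$. Parallel algorithms give polylogarithmic space for several classes of linear and semidefinite programs [LN93, GW13], while approximating general linear programs is P-complete [Ser91]. For other approximation algorithms in small space see [BRS20]. Our results do not seem to follow from the recently announced equality $\mathsf L=\mathsf{BPL}$ [OAI26], since we know of no earlier randomized logarithmic-space algorithm for these problems. In polynomial time, 3-colorable graphs can now be colored with $O(n^{0.1537})$ colors [DKYY26].

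Several ingredients are borrowed.

- Moving in a recursively defined graph with a single vertex register comes from [Rei08].
- Sampling by shared hash values goes back at least to [Bro97]. Oversampling to anticipate slowly changing probabilities appears in [GU19], and nested sampled tests appear in [KMNT20].
- Our sketches are those of [AMS99], and recurrence (5) is a form of dynamic average consensus [ZM10].
- Bounding a sum of matrices through products with complex steps is an idea of [SBT17]. It is applied to Oja's algorithm in [arX26a]. A fixed real step does not suffice [arX26b].
- Rounding in stages of constant size is from [EIO02].

## 2 Preliminaries

Logarithms are to base 2, and $N$ is the input length. The input determines, in logarithmic space, a graph $(V,E)$ with $n$ vertices. Loops and parallel edges are allowed. For $x:E\to\Re$ we write $x(i)=\sum_{e\ni i}x(e)$ and $\|x\|=\sum_e|x(e)|$. The number in $[-a,a]$ closest to $r$ is denoted $[r]_a$.

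A *seed* $c$ is a pair of polynomials of degree at most 3 over $GF(2^b)$, where $b=O(\log N)$. The first defines 4-wise independent numbers $h(e)=h_c(e)$, uniform in $\{1,\dots,2^b\}/2^b$. The second defines 4-wise independent signs, which are used in Section 4.2. Probabilities refer to a uniform seed.

We calculate as if $h(e)$ were uniform in $(0,1]$. This changes the probability of an interval by $O(2^{-b})$. All our error bounds are at least $N^{-C}$ with $C$ independent of $b$, so we choose $b$ last and omit these terms.

**Fact 1** ([GG81]; see [HLW06]). *Let $B$ be a power of 4 and $\lambda>0$. There is a family of permutations of $[B]$, indexed by $O(\log(2/\lambda))$ bits, whose average $W$ is symmetric and satisfies $\|W-J\|\le\lambda$. Here $J$ is the projection onto constant functions. Given its index, a permutation and its inverse can be evaluated in logarithmic space.*

Averaging a $[0,1]$-valued function over the images of a random point therefore estimates its mean within $\delta$, except with probability $\lambda^2/\delta^2$.

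Our algorithms store a *current vertex* and a *current seed* in global registers. They consist of routines, each of which restores the registers before returning. Between calls, a routine may use a shared scratch area of $O(\log N)$ bits. Anything it needs after a call must be *kept* on the stack.

Let $\Gamma=\Gamma(c)\subseteq E$. A routine refers to an edge of $\Gamma$ by its *rank* among the edges of $\Gamma$ at the current vertex, in input order. The *operations* on $\Gamma$ are:

- reading the degree of the current vertex, or the weight of an incident edge if $\Gamma$ is weighted;
- *moving* along an edge, which returns its rank at the other endpoint and can thus be undone;
- *inspecting* one or two incident edges, possibly from different graphs, that is, evaluating a logarithmic-space function of their names in $E$.

For $y:E\to[0,1]$ and an integer $m\geq 1$, put
$$y^{(m)}(e)=2^{-m}\lfloor 2^my(e)+1-h(e)\rfloor .$$
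These variables are 4-wise independent. The variable $y^{(m)}(e)$ has mean $y(e)$ and variance at most $2^{-m}y(e)$, and it is within $2^{-m}$ of its mean.

An *$m$-sample* of $y$ is a seed-dependent weighted subgraph of degree $2^{O(m)}$, with weights in $[0,1]$ that are multiples of $2^{-m}$, which differs from $y^{(m)}$ on at most $2^{-4m}n$ edges in expectation. Absent edges have weight zero.

## 3 Multiplicative weights in logarithmic space

The process has $T=O(\log N)$ rounds. In round $t$ the algorithm produces a *play* $y_t:E\to[0,1]$ and *penalties* $\varphi_t:V\to[0,1]$. The play satisfies $y_t(i)\le K$ for a constant $K$. A *rule* responds with feedback $f_t:E\to[-\frac1{10},\frac1{10}]$, determined by the input and $y_0,\dots,y_t$. The weights start at $w_0(e)=2^{-\lceil\log|E|\rceil-1}$. For $e=ij$ they evolve by
$$w_{t+1}(e)=w_t(e)2^{g_t(e)},\qquad g_t(e)=f_t(e)-\tfrac25\big(\varphi_t(i)+\varphi_t(j)\big).$$
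The penalties keep weight from piling up at a vertex. For $t<0$ let $g_t=0$ and $w_t=w_0$. The *height* of an edge is $H_t(e)=\log(h(e)/w_t(e))$. It changes by at most 1 per round.

**Definition 1.** *A rule is* local *if it has a routine, its* estimator*, with the following property for all $t$ and all sufficiently large $k=O(\log N)$. Suppose that $\|w_t\|\le2n$, that $\Gamma(c)$ has degree at most $2^k$, and that samples of $y_0,\dots,y_t$ are available. Started at the first endpoint of an edge $e\in\Gamma(c)$ with the rank of $e$, the estimator returns an $O(k)$-bit number $\hat f_t(e)$, and*
$$\mathbf E\,\#\{e\in\Gamma:\ H_t(e)\le k,\ |\hat f_t(e)-f_t(e)|>2^{-k}\}\le2^{-k}n .$$
*It keeps $O(k)$ bits when operating on $\Gamma$. When operating on an $m$-sample of $y_s$, it keeps $O(k+t-s)$ bits, and $m=O(k+t-s)$.*

We can estimate $g_t$ as well as $f_t$. Below, $\varphi_t(i)$ is defined as the mean, over seeds, of a computable bit. Fact 1 with $\lambda=4^{-k}$ estimates it within $2^{-k}$, except with probability $4^{-k}$. We thus get an estimate $\hat g_t$ with error at most $2\cdot2^{-k}$, outside an expected $2\cdot2^{-k}n$ of the edges of $\Gamma$ with $H_t\le k$.

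**The construction.** Fix a local rule and a large constant $\ell_0$. The *scales* are $\ell_0,2\ell_0,4\ell_0,\dots$. Let $\Lambda$ be the least scale that is at least $T+\lceil\log|E|\rceil+1$. No height exceeds $\Lambda$.

For each round $t$ and each seed we define nested lists $L_{t,\ell}\subseteq E$. For $\ell\ge\Lambda$ let $L_{t,\ell}=E$. Compute $\hat H_\Lambda=[H_0]_{5\Lambda}$ directly, within $2^{-\Lambda}$. For $\ell<\Lambda$ and $e\in L_{t,2\ell}$, let
$$\hat H_\ell(e)=\Big[\hat H_{2\ell}(e)-\sum_{r=t-2\ell}^{t-\ell-1}\hat g_r(e)\Big]_{5\ell},$$
rounded to a multiple of $4^{-\ell}$. The estimates use $\Gamma=L_{t,2\ell}$ and $k=200\ell$. The edge *passes* if $\hat H_\ell(e)\le2\ell$. If more than $2^{10\ell}$ edges at a vertex pass, all of them are *dropped*. The remaining passing edges form $L_{t,\ell}$.

In a last stage, for $e\in L_{t,\ell_0}$, we use $\Gamma=L_{t,\ell_0}$ and $k=200\ell_0$ to compute
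$$\hat H_*(e)=\Big[\hat H_{\ell_0}(e)-\sum_{r=t-\ell_0}^{t-1}\hat g_r(e)\Big]_{\ell_0}.$$
The edge is *selected* if $\hat H_*(e)\le0$. Let $M_t(c)$ consist of the selected edges whose endpoints each meet at most $K$ selected edges. A vertex is *flagged* if it meets a dropped edge, an edge with $\hat H_*\le5$, or an edge with $\hat H_\ell\le-2\ell$ for some $\ell<\Lambda$. Finally, define
$$y_t(e)=\Pr[e\in M_t(c)],\qquad \varphi_t(i)=\Pr[i\text{ is flagged in round }t].$$
Note that $y_t$, $\varphi_t$ and $w_t$ do not depend on the seed.

**The errors.** An edge of $L_{t,2\ell}$ is *faulty at scale $\ell<\Lambda$* if $|\hat H_\ell-[H_{t-\ell}]_{5\ell}|>2^{-\ell}$. An edge of $L_{t,\ell_0}$ is *faulty at the last stage* if $|\hat H_*-[H_t]_{\ell_0}|>2^{1-\ell_0}$. Since heights change slowly, we have:

(P1) An edge that passes at scale $\ell$ and is not faulty there has $H_r\le4\ell$ for $t-\ell\le r\le t$. For $\ell\ge\Lambda$ every edge satisfies this bound.

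(P2) An edge with $H_t\le\ell/2$ belongs to $L_{t,\ell}$ unless it is faulty or dropped at some scale $\ell'\ge\ell$.

We will prove two statements for every $t$. Constants in the error analysis are absolute.

$(A_t)$ $\ \sum_{i:\,w_t(i)>1}w_t(i)^2\le2^{-\ell_0}n$. In particular, $\sum_iw_t(i)^2\le2n$ and $\|w_t\|\le\sum_iw_t(i)\le2n$.

$(B_t)$ The expected number of faulty edges is at most $2^{-100\ell}n$ at scale $\ell$, and at most $2^{1-100\ell_0}n$ at the last stage.

We use twice that, for $X,Y\ge0$ and $\theta>0$,
$$(X+Y)\,\mathbf 1[X+Y>\theta]\le 2Y+4X^2/\theta. \tag{1}$$

**Lemma 1.** *Assume $(A_t)$ and $(B_t)$. The expected number of edges dropped at scale $\ell$ is $O(2^{-2\ell}n)$. So is the expected number of edges outside $L_{t,\ell}$ with $H_t\le\ell/2$.*

*Proof.* At vertex $i$, let $X$ count the edges with $H_t\le4\ell$ and let $Y$ count those faulty at scale $\ell$. By (P1), at most $X+Y$ edges pass. Pairwise independence gives $\mathbf EX^2\le2^{4\ell}w_t(i)+2^{8\ell}w_t(i)^2$. Apply (1) with $\theta=2^{10\ell}$ and sum over $i$. The second claim follows from (P2). □

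The next lemma supplies the samples that the estimator needs. Its proof is in Appendix A.

**Lemma 2.** *For all $s$ and $m$ there are weights on a list $L_{s,k}$, with $k=O(m+\ell_0)$, which form an $m$-sample of $y_s$ whenever $(A_s)$ and $(B_s)$ hold. A weight is computed by testing membership in $M_s$ while keeping $O(k)$ bits, and in the lists $L_{s,\ell}$ while keeping $O(k+\ell)$ bits.*

**Lemma 3.** *If $\ell_0$ is large enough, then $(A_t)$ and $(B_t)$ hold for all $t\le T$.*

*Proof.* Assume both statements for all earlier rounds. By Lemma 2, the estimates $\hat g_r$ with $r<t$ have the promised accuracy.

For $(B_t)$, consider an edge of $L_{t,2\ell}$ that is not faulty at scale $2\ell$. By (P1), its heights in the relevant rounds are at most $8\ell\le k$. Also $[[H]_{10\ell}-x]_{5\ell}=[H-x]_{5\ell}$ whenever $|x|\le\ell$. So if its $\ell$ estimates succeed, the error in $\hat H_\ell$ is at most $2\cdot4^{-\ell}+2\ell2^{-200\ell}\le2^{-\ell}$. By downward induction on the scale, the expected number of faulty edges is at most $(1+2\ell)2^{-200\ell}n\le2^{-100\ell}n$. The last stage adds at most $2\ell_02^{-200\ell_0}n$ to the count for scale $\ell_0$.

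For $(A_t)$, call $i$ *neglected* in round $s<t$ if $w_s(i)>1/2$ and $\varphi_s(i)<1/2$. Write $w_s(i)=2^u$. An edge $e$ at $i$ has $H_s(e)\le3-u$ with probability $\min\{1,8w_s(e)/w_s(i)\}$. By Chebyshev's inequality, such an edge exists with probability at least $7/8$.

Suppose that $4\ell\le u-3<8\ell$ for a scale $\ell$. Then $\ell<\Lambda$, since $u\le T$, and the edge has $H_{s-\ell}\le-3\ell$. Unless it is faulty at a scale $\ell'\ge\ell$, it is either dropped or receives $\hat H_\ell\le-2\ell$. In both cases $i$ is flagged. A neglected vertex therefore meets an edge that is faulty at such a scale with probability at least $3/8$. By $(B_s)$ there are $O(2^{-100\ell}n)$ of these vertices, and each has $w_s(i)^2\le2^{16\ell+6}$.

If $u-3<4\ell_0$, we argue in the same way with $H_s(e)<4$ and the last stage. Summing over scales,
$$\sum_{i\text{ neglected in round }s}w_s(i)^2=O(2^{-84\ell_0}n).$$

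Now let $w_t(i)>1$. Let $s<t$ be the last round with $w_s(i)\le1/2$ or $\varphi_s(i)<1/2$. It exists because $w_0(i)\le1/2$. In each round strictly between $s$ and $t$, all edges at $i$ have $g\le-1/10$. Hence $w_t(i)\le2^{(2+s-t)/10}w_s(i)$. This forces $w_s(i)>1/2$, so $i$ was neglected in round $s$. Squaring and summing over $i$ and $s$ gives $(A_t)$. □

We can now compare plays with weights. Call an edge *exceptional* in round $t$ if it is faulty somewhere, is dropped, or has $|H_t|\le2^{1-\ell_0}$. In expectation there are $O(2^{-\ell_0}n)$ exceptional edges. Any other edge is selected exactly when $H_t\le0$, an event of probability $\min\{1,w_t(e)\}$.

Apply (1) with $\theta=K$, where $X$ counts the edges with $H_t\le0$ and $Y$ counts the exceptional ones. It shows that in expectation at most $16n/K+O(2^{-\ell_0}n)$ selected edges are left out of $M_t$. Together with $(A_t)$, this gives
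$$\|y_t-w_t\|\le16n/K+O(2^{-\ell_0}n).$$
A flagged vertex meets an exceptional edge or an edge with $H_t\le6$. Hence
$$\sum_i\varphi_t(i)\le128\|w_t\|+O(2^{-\ell_0}n).$$

**The space.** From now on, constants may depend on $\ell_0$ and on the rule. There are two basic routines.

- $\mathrm{List}(t,\ell)$ takes a rank in $L_{t,2\ell}$. It returns $\hat H_\ell$ and reports whether the edge passes and whether it is dropped. Its *date* is $t-\ell/2$.
- $\mathrm{Last}(t)$ takes a rank in $L_{t,\ell_0}$ and decides membership in $M_t$. It also decides whether the current vertex is flagged. Its date is $t$.

By counting with $\mathrm{List}(t,\ell)$, we convert between ranks in $L_{t,\ell}$ and ranks in $L_{t,2\ell}$ while keeping $O(\ell)$ bits. Degrees are found in the same way. Repeating the conversion up to scale $\Lambda$ *expands* a rank into a name. The reverse process *compresses* a name, discarding each rank as soon as the next shorter one is known.

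To move along an edge we expand it, change the current vertex, and compress. To inspect two edges we expand both, always advancing the one at the smaller scale. Thus these operations keep only $O(\ell')$ bits beyond their arguments while calling a List routine of scale $\ell'$.

We claim that a basic routine of date $d$ calls only basic routines of dates $d'<d$, and keeps $O(d-d')$ bits during such a call. Consider $\mathrm{List}(t,\ell)$, whose own counters take $O(\ell)$ bits.

- Its operations on $L_{t,2\ell}$ call $\mathrm{List}(t,\ell')$ with $\ell'\ge2\ell$. They keep $O(\ell')$ bits, and the date falls by at least $\ell'/4$.
- Its estimates call $\mathrm{Last}(s)$ with $s<t-\ell$, keeping $O(t-s)$ bits. They also call $\mathrm{List}(s,\ell')$ for such $s$, keeping $O(t-s+\ell')$ bits. This follows from Definition 1 and Lemma 2. The date falls by at least $(t-s)/2$ and $(t-s+\ell')/2$, respectively.

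The routine $\mathrm{Last}(t)$ makes calls of the same kinds, with $s<t$. To compute the flag it also scans each scale $\ell$, keeping $O(\ell)$ bits. The round number is held in a global variable, and only its changes are kept on the stack. This proves the claim.

All dates lie in $[-\Lambda,T]$, so the stack has $O(\log N)$ bits. We obtain $y_t$ and $\varphi_t$ exactly by enumerating the seeds. Taking $K\ge32/\epsilon$ and then $\ell_0$ large, we arrive at the following theorem.

**Theorem 1.** *For every $\epsilon>0$ there is a power $K$ of 4 such that, for every local rule and every $T=O(\log N)$, we can compute plays and penalties deterministically in space $O(\log N)$ so that for all $t\le T$,*
$$y_t(i)\le K\ \text{ for all }i,\qquad \|w_t\|\le2n,\qquad\|y_t-w_t\|\le\epsilon n,\qquad\sum_i\varphi_t(i)\le128\|w_t\|+\epsilon n .$$
*In the same space we can operate on $m$-samples of the plays for $m=O(\log N)$.*

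## 4 Applications

### 4.1 Zero-sum games

Let $A$ be a matrix with entries in $[0,1]$. We use a graph with one vertex, which has a loop for each pair $(i,j)$ of a row and a column. Define the skew-symmetric matrix
$$D_{(i,j),(i',j')}=A_{ij'}-A_{i'j}.$$
Fix a rational $\eta\le1/100$. We apply Theorem 1 with accuracy $2^{-14}\eta$, with $T\ge\eta^{-2}\log|E|$, and with the rule
$$f_t=\frac1{20}+\eta\,\frac{Dy_t}{\max\{\|y_t\|,2^{-14}\}} .$$

**Step 1: the rule is local.** The estimator replaces $y_t$ by a $10k$-sample, and reads entries of $D$ to $3k$ bits by inspection. Conditioned on $h(e)$, the other hash values are pairwise independent, and $D_{ee}=0$. So $(Dy_t^{(10k)})(e)$ is within $4^{-k}$ of $(Dy_t)(e)$, except with conditional probability $K2^{-6k}$. The expected number of edges with $H_t\le k$ is at most $2^{k+1}$.

The total weight $\|y_t^{(10k)}\|$ is within $4^{-k}$ of $\|y_t\|$, except with probability $K2^{-6k}$. The sample equals $y_t^{(10k)}$, except with probability $2^{-40k}$. Each of these two failures affects at most $2^k$ edges of $\Gamma$. Thus Definition 1 holds for large $k$.

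**Step 2: the strategies.** If $\|w_t\|\le2^{-12}$, then the penalty is at most $1/32+2^{-14}\eta$, and so $g_t\ge0$. Since $\|w_0\|\ge1/4$, it follows that $\|w_t\|\ge2^{-13}$ and $\|y_t\|\ge2^{-14}$ in every round. The distributions $p_t=w_t/\|w_t\|$ and $x_t=y_t/\|y_t\|$ therefore satisfy $\|p_t-x_t\|\le\eta$.

All edges receive the same penalty, so $p_{t+1}$ is proportional to $p_t\exp(\theta Dx_t)$, where $\theta=\eta\ln2$. Skew-symmetry gives $p_t^\top Dx_t=(p_t-x_t)^\top Dx_t\le\eta$. The normalizing factor is thus at most $1+\theta\eta+\theta^2\le e^{2\theta\eta}$. If $\bar x$ is the average of $x_0,\dots,x_{T-1}$, then for every $e$,
$$1\ge p_T(e)\ge|E|^{-1}\exp\big(\theta T((D\bar x)(e)-2\eta)\big).$$
Hence $(D\bar x)(e)\le3\eta$. For the two marginals $\pi,\kappa$ of $\bar x$, this says that $(A\kappa)_i-(\pi^\top A)_j\le3\eta$ for all $i,j$. We have proved:

**Theorem 2.** *For every fixed $\epsilon>0$, a deterministic logarithmic-space algorithm takes a rational matrix $A$ with entries in $[0,1]$ and outputs distributions $\pi,\kappa$ with $\max_i(A\kappa)_i-\min_j(\pi^\top A)_j\le\epsilon$.*

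### 4.2 The Karger-Motwani-Sudan coloring algorithm

Fix an integer $q\ge3$ and let $\beta=-1/(q-1)$. A *strict vector $q$-coloring* assigns unit vectors to the vertices so that adjacent vertices have inner product $\beta$. Every $q$-colorable graph has one, formed from the corners of a regular simplex. We assume that the input is a simple graph with such a vector coloring.

**Step 1: the vectors.** Let $\mathcal H$ have an orthonormal basis $\mathbf e_{i,z}$, for $i\in V$ and integers $z\ge0$. Let $S$ be the isometry $\mathbf e_{i,z}\mapsto\mathbf e_{i,z+1}$. For vectors $x,x'$ in any Hilbert space, define the normalized errors
$$a(x)=\frac{|x|^2-1}{1+|x|^2},\qquad a(x,x')=\frac{x\cdot x'-\beta}{1+|x|^2+|x'|^2}.$$
Both lie in $[-1,1]$. Fix a rational $\eta\le1/4$ and put $\gamma=\eta^3$. We start from $v_0(i)=(1+S)\mathbf e_{i,0}$ and let
$$v_{t+1}(i)=(1-\gamma)\Big(v_t(i)+\eta(1+S)\sum_jG_t(i,j)\,v_t(j)\Big). \tag{2}$$
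To define $G_t$, write $a_{t,i}=a(v_t(i))$, and $a_{t,e}=a(v_t(i),v_t(j))$ for $e=ij$. Then
$$G_t(i,i)=-\tfrac12a_{t,i},\qquad G_t(i,j)=-\frac{y_t(e)\,a_{t,e}}{4K},$$
and all other entries are zero. With the residuals $r_{t,i}=|v_t(i)|^2-1$ and $r_{t,e}=v_t(i)\cdot v_t(j)-\beta$, the error in round $t$ is
$$R_t=\sum_ia_{t,i}r_{t,i}+\frac1K\sum_ey_t(e)\,a_{t,e}r_{t,e}.$$
Every product $ar$ here is at least $a^2$. A bar will denote an average over $0\le t<T$.

**Lemma 4.** *Let the plays satisfy $y_t(i)\le K$. Then $\sum_i|v_t(i)|^2\le\min\{4n/\gamma,\ 3n+R_t\}$ for all $t$. If $T\ge C_\eta\log N$ for a suitable constant $C_\eta$, then $\overline R\le32\eta n$.*

The proof is in Appendix B.

**Step 2: dimensionality reduction.** Let $\sigma_p(i,z)$ be the signs given by the second half of the seed. They are 4-wise independent over all triples $(p,i,z)$ in a polynomial range. Regard each $\sigma_p$ as a linear functional on the finitely many coordinates of $\mathcal H$ that we use. For a small rational $\delta>0$, our rule is
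$$f_t(e)=(a_{t,e}^2-\delta)/10. \tag{3}$$

**Lemma 5.** *For large $k=O(\log N)$, $p\le2^k$ and $z\le k$, a routine started at vertex $i$ computes an $O(k)$-bit number $\hat s_t(i;p,z)$ with*
$$\Big(\mathbf E_{i,c}\,\big|\hat s_t(i;p,z)-\sigma_p(S^zv_t(i))\big|^{3/2}\Big)^{2/3}\le2^{-k},$$
*where $i$ is uniform in $V$. When operating on an $m$-sample of $y_s$, it keeps $O(k+t-s)$ bits, and $m=O(k+t-s)$. Moreover, rule (3) is local.*

The proof is in Appendix C.

**Step 3: satisfying every remaining edge.** Apply Theorem 1 with accuracy $\delta^3$, which fixes $K$. Take $\eta=\delta^4/K$, and let $T=\Theta(\log N)$ be a sufficiently large perfect square. Since $2^{f_t(e)}\le1-\delta/20+a_{t,e}^2/10$,
$$\|w_{t+1}\|\le(1-\delta/20)\|w_t\|+(KR_t+\delta^3n)/10 .$$
Summing over $t$ and using Lemma 4 gives $\overline{\|w\|}=O(\delta^2n)$. Theorem 1 then gives $\sum_i\overline{\varphi(i)}=O(\delta^2n)$. By Cauchy-Schwarz,
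$$\sum_i\overline{|r_i|}\le\big(\overline R\,(4n+\overline R)\big)^{1/2}=O(\delta^2n).$$
So all but $O(\delta n)$ vertices have $\overline{\varphi(i)}\le\delta$ and $\overline{|r_i|}\le\delta$. The constants in this step are absolute.

Consider any edge $e=ij$ whose endpoints have $\overline\varphi\le\delta$ and $\overline{|r|}\le3\delta$. Since $w_T(e)\le2n$, we have $\overline{g(e)}\le\log(8n|E|)/T\le\delta$. By (3), this implies $\overline{a_e^2}\le19\delta$. Since $|r_{t,e}|\le3|a_{t,e}|+|r_{t,i}|+|r_{t,j}|$, we get $\overline{|r_e|}=O(\sqrt\delta)$. The concatenated vectors $T^{-1/2}(v_0(i),\dots,v_{T-1}(i))$ thus satisfy the constraint of $e$ within $O(\sqrt\delta)$.

To output vectors, replace $v_t(i)$ by $P^{-1/2}(\hat s_t(i;p,0))_{p\le P}$, with $P=N^{10}$ and $k=\lceil20\log N\rceil$. We may pad the input so that $N$ is large. By Lemmas 4 and 5, Proposition 1 and a union bound, some seed preserves all squared lengths and all inner products along edges, in all rounds, within $\delta$.

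For each seed, retain the vertices with $\overline{\varphi(i)}\le\delta$ whose estimated $\overline{|r_i|}$ is at most $2\delta$. Check the conclusion below directly, and stop at the first seed for which it holds. For small $\delta$ this proves:

**Theorem 3.** *Fix $q\ge3$ and $\epsilon>0$. Given a graph that has a strict vector $q$-coloring, a deterministic logarithmic-space algorithm outputs a set $I$ of at least $(1-\epsilon)n$ vertices and rational vectors $x_i$, $i\in I$. They satisfy $\big||x_i|^2-1\big|\le\epsilon$ for all $i\in I$, and $|x_i\cdot x_j-\beta|\le\epsilon$ for every edge inside $I$.*

**Step 4: rounding.** We round in stages of constant size, as in [EIO02], and choose the seeds of the stages by an expander walk. The details are in Appendix D.

**Theorem 4.** *Fix $q\ge3$ and $\epsilon>0$. Given a $q$-colorable graph of maximum degree $\Delta\ge1$, a deterministic logarithmic-space algorithm properly colors at least $(1-\epsilon)n$ vertices with $O(\Delta^{1-2/q+\epsilon})$ colors. For $q=3$ the same can be done with $O(n^{1/4+\epsilon})$ colors.*

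## A Proof of Lemma 2

We omit the index $s$. Let $k$ be the least scale with $k\ge\max\{4m,32\ell_0\}$.

**The weights.** For $e\in L_k$, let $p\le1$ be the least power of 4 with $p\ge\min\{1,2^{6k}h_c(e)\}$. The set $C_{e,p}=\{c':h_{c'}(e)\le p\}$ contains $c$, and its size is a power of 4. We index its elements by recording $h_{c'}(e)$ in place of the constant coefficient of the first polynomial.

Apply Fact 1 to this set with $\lambda=2^{-18k}$. Let $\hat y(e)$ be $p$ times the fraction of images $c'$ of $c$ for which
$$h_{c'}(e)>2^{-12k}p\quad\text{and}\quad e\in M(c').$$
The sample gives $e$ the weight $2^{-m}\lfloor2^m\hat y(e)+1-h_c(e)\rfloor$. This is the same at both endpoints.

To test an image, expand $e$ and check the first condition. If it holds, keep $\lfloor\log(p/h_{c'}(e))\rfloor\le12k$ and replace the current seed by $c'$. Compress $e$ until it is missing from a list or reaches $L_{\ell_0}$. In the second case, test membership in $M$.

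Then expand $e$ again, recover $p$ from the kept number, invert the permutation, and compress back to $L_k$. Apart from the current rank of $e$, only $O(k)$ bits are kept.

**The accuracy.** Let $\tau_\ell(e)=\Pr[e\in M,\ H(e)>4\ell]$. By (P1) and $(B_s)$,
$$y(e)\le2^{4\ell}w(e)+\tau_\ell(e),\qquad\|\tau_\ell\|\le2^{-100\ell}n .$$
We count three kinds of edges on which the sample may differ from $y^{(m)}$.

*Edges outside $L_k$ with $h(e)\le2^my(e)$.* Those with $H(e)\le k/2$ number $O(2^{-2k}n)$ in expectation, by Lemma 1. Any other such edge has $y(e)>2^{k/4}w(e)$, and hence $y(e)\le2\tau_{k/32}(e)$. These contribute at most $2^{m+1}\|\tau_{k/32}\|=O(2^{-2k}n)$.

*Edges of $L_k$ with $H(e)\notin[-2k,4k]$.* These contribute at most $2^{-2k}\|w\|+2^{-100k}n$.

*The other edges of $L_k$.* For these, $\min\{1,2^{4k}w(e)\}\le p\le2^{10k+2}w(e)$. Fix $e$ and such a $p$, and consider the estimate formed with this $p$ at a uniform point of $C_{e,p}$. Its mean is within $\tau_k(e)+2^{-12k}p$ of $y(e)$. By Fact 1, it deviates from its mean by more than $2^{-12k}p$ on at most a $2^{-12k}$ fraction of $C_{e,p}$. Summed over $p$, these seeds have measure $O(2^{-2k}w(e))$. For all other seeds,
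$$|\hat y(e)-y(e)|\le\xi(e):=8\cdot2^{-2k}w(e)+\tau_k(e).$$
The two roundings can then differ only if $2^my(e)-h(e)$ is within $2^m\xi(e)$ of an integer. Neither $y(e)$ nor $\xi(e)$ depends on the seed, so this has probability at most $2^{m+1}\xi(e)$.

The total is $O(2^{m-2k}n)$, which is at most $2^{-k}n\le2^{-4m}n$ for large $\ell_0$. □

## B Proof of Lemma 4

Let $X_t$ be the Gram matrix of the vectors $v_t(i)$, and let $X^*$ be that of a strict vector coloring. The matrix $G_t$ is symmetric and has absolute row sums at most 1, so $\|G_t\|\le1$. By its definition,
$$\langle G_t,X^*-X_t\rangle=R_t/2 .$$
The inequality $(x-1)^2/(x+1)\ge x-3$ for $x\geq 0$ gives $\operatorname{tr}X_t\le3n+R_t$.

Define $u_0(i)=\mathbf e_{i,0}$ and $u_{t+1}=(1-\gamma)(u_t+\eta G_tv_t)$. Then $v_t=(1+S)u_t$. Since $S$ is an isometry,
$$v_t(i)\cdot v_t(j)=u_t(i)\cdot v_t(j)+v_t(i)\cdot u_t(j).$$
So $Z_t=\sum_i|u_t(i)|^2$ satisfies
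$$\frac{Z_{t+1}}{(1-\gamma)^2}\le Z_t+\eta\langle G_t,X_t\rangle+\eta^2\operatorname{tr}X_t\le Z_t+\eta\Big(\langle G_t,X^*\rangle+3\eta n-\frac{R_t}4\Big). \tag{4}$$
As $\langle G_t,X^*\rangle\le n$, we get $Z_{t+1}\le(1-\gamma)(Z_t+n)$. Hence $Z_t\le n/\gamma$ and $\operatorname{tr}X_t\le4n/\gamma$.

Let $F(\zeta)=(I+\zeta G_{T-1})\cdots(I+\zeta G_0)$. Coordinate $(j,z)$ of $u_T(i)$ is the coefficient of $\omega^z$ in $(1-\gamma)^TF(\eta(1+\omega))_{ij}$. On the circle $|\zeta-\eta|=\eta$ we therefore have
$$\|F(\zeta)\|\le(1-\gamma)^{-T}\sqrt{(T+1)n/\gamma}\le e^{3\gamma T},$$
provided that $C_\eta$ is large. By Proposition 2, the largest eigenvalue of $\sum_tG_t$ is at most $2T\sqrt{3\gamma/\eta}\le4\eta T$.

Now sum (4) over $t$, using $Z_0=n$ and $Z_T\ge0$. This gives
$$\overline R/4\le4\eta n+3\eta n+n/(\eta T)\le8\eta n.\qquad\square$$

## C Proof of Lemma 5

Constants here may depend on $\eta$ and $K$. For a function of the seed and the vertex, $\|\cdot\|_r$ denotes the $L^r$ norm under the uniform distribution. Lemma 4 gives $\|v_t\|_2=O(1)$.

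For $t=0$ the required number is computed directly. Otherwise we simulate the $k'=\min\{k,t\}$ rounds that begin at $t_0=t-k'$. Let $m=Ck$ for a large integer constant $C$, and put $\mu=2^{-m}$ and $P=2^{4m}$.

### C.1 The reduced process

Let $\mathcal H'$ be the space of arrays $x(p',z')$ with $1\le p'\le P$ and $0\le z'\le4m$, normed by
$$|x|^2=\frac34\sum_{p',z'}\Big(\frac1P+\mu^2\,\mathbf 1[p'=p]\Big)4^{-z'}x(p',z')^2 .$$
The extra weight on row $p$ will let us read off the desired coordinate. Define the sketch $(\Pi v)(p',z')=\sigma_{p'}(S^{z'}v)$. On $\mathcal H'$ let $(Sx)(p',z')=x(p',z'+1)$, with value zero when $z'=4m$. This operator has norm at most 2. For fixed $v,v'$, Proposition 1 gives
$$\mathbf E(\Pi v\cdot\Pi v'-v\cdot v')^2=O(\mu^4)|v|^2|v'|^2 .$$
Also $\mathbf E|\Pi Sv-S\Pi v|^2=O(\mu^4)|v|^2$, since the two arrays differ only at $z'=4m$.

In either space, define
$$\psi_0(x)=(1-\gamma)\big(x-\tfrac\eta2(1+S)a(x)x\big),\qquad\psi(x,x')=-(1-\gamma)\eta(1+S)a(x,x')x',$$
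$$\Phi_y(x)(i)=\psi_0(x(i))+\sum_{e=ij}\frac{y(e)}{4K}\,\psi(x(i),x(j)).$$
Equation (2) says that $v_{s+1}=\Phi_{y_s}(v_s)$. With $\rho^2=|x|^2+|x'|^2$, the gradient of $a(x,x')$ has norm at most $3\rho/(1+\rho^2)$. The gradient of $a(x)$ has norm at most $4|x|/(1+|x|^2)$. Hence $\psi_0$ and $\psi$ are globally Lipschitz, with an absolute constant. They vanish at zero.

Take a $12m$-sample of $y_s$ and delete all edges at vertices of total weight greater than $4K$. Call the result $y'_s$. We claim that
$$\|\Phi_{y'_s}(\Pi v_s)-\Pi v_{s+1}\|_{3/2}=O(\mu^2).$$
There are three sources of error.

*Sketching.* For an edge, let $\omega$ and $\omega'$ be the denominators of $a$ before and after sketching. Let $\Theta$ be the sum of the absolute changes in numerator and denominator. Then $\mathbf E\Theta^2=O(\mu^4\omega^2)$. Since $|a|\le1$, the change in $a$ is at most $\Theta/\max\{\omega,\omega'\}$. It multiplies a vector of squared length at most $\omega'$, so the product has mean square $O(\mu^4\omega)$. The same argument applies to $\psi_0$. Adding the error in commuting $\Pi$ with $S$, and using convexity with $y_s(i)\le K$, we get
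$$\|\Phi_{y_s}(\Pi v_s)-\Pi v_{s+1}\|_2=O(\mu^2).$$

*Ideal sampling.* The hash values are independent of the signs. Conditioning on the signs and adding variances shows that replacing $y_s$ by $y_s^{(12m)}$ costs $O(2^{-6m})$ in $L^2$.

*The actual sample.* Call a vertex *spoiled* if $y'_s$ and $y_s^{(12m)}$ differ on one of its edges. The total $Y=y_s^{(12m)}(i)$ has mean at most $K$ and fourth central moment $O(2^{-24m})$. So $\mathbf E\,Y\mathbf 1[Y>4K]=O(2^{-24m})$. Every edge of positive ideal weight has weight at least $2^{-12m}$. Hence, in expectation, $O(2^{-12m}n)$ such edges meet vertices with $Y>4K$.

Each edge on which the sample is wrong spoils $O(2^{12m})$ further vertices, and in expectation there are at most $2^{-48m}n$ such edges. A random vertex is thus spoiled with probability $O(2^{-12m})$. Both $\Phi_{y'_s}(\Pi v_s)$ and $\Pi v_{s+1}$ have $L^2$ norm $O(1)$. By Hölder's inequality, the spoiled vertices contribute $O(2^{-12m/6})=O(\mu^2)$ in $L^{3/2}$. This proves the claim.

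### C.2 Removing the large sums

A direct evaluation of the reduced process would keep $O(k)$ bits for each of $k$ rounds. We replace it by a recurrence with a constant number of terms.

Give every vertex $B=4K2^{12m}$ *ports*. Replace each edge $e$ by $2^{12m}y'_s(e)$ copies, and attach the copies to ports in order. Norms now also average over ports. For a function $U$ on ports and $s=t_0+r$, put
$$\Psi_r(U)(\alpha)=\psi_0(U(\alpha))+\psi(U(\alpha),U(\alpha')),$$
where $\alpha'$ is the port joined to $\alpha$. The second term is omitted if $\alpha$ is unused. The map $\Psi_r$ is $C_0$-Lipschitz in $L^{3/2}$, for a constant $C_0\ge2$. If $J$ averages over the ports of each vertex, then $\Phi_{y'_s}=J\Psi_r$ on functions of the vertex.

Let $U_0(i)$ be the array of numbers $\hat s_{t_0}(i;p',z')$, computed recursively with accuracy parameter $12m$. Summing the errors over the coordinates gives $\|U_0-\Pi v_{t_0}\|_{3/2}\le\mu^2$. Put $U_{r+1}=J\Psi_r(U_r)$. By the claim of Section C.1,
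$$\|U_{k'}-\Pi v_t\|_{3/2}=O(C_0^k\mu^2).$$

Let $W$ be the operator of Fact 1 with $\lambda=1/16$, acting on the ports of each vertex. For functions with values in a Hilbert space, $W-J$ has norm at most 2 in $L^1$ and at most $\lambda$ in $L^2$. By the Riesz-Thorin theorem, its norm in $L^{3/2}$ is at most $2^{1/3}\lambda^{2/3}<1/4$.

Set $U_{r,0}=0$ for all $r$. For $d\ge1$, set $U_{0,d}=U_0$ and
$$U_{r+1,d}=W\big(U_{r+1,d-1}+\Psi_r(U_{r,d})-\Psi_r(U_{r,d-1})\big). \tag{5}$$
Induction on $d$ shows that $JU_{r+1,d}=J\Psi_r(U_{r,d})$. Write $W=J+(W-J)$ and note that $(W-J)U_{r+1}=0$. The errors $\epsilon_{r,d}=\|U_{r,d}-U_r\|_{3/2}$ then satisfy
$$\epsilon_{r+1,d}\le C_0\epsilon_{r,d}+\tfrac14\big(\epsilon_{r+1,d-1}+C_0\epsilon_{r,d}+C_0\epsilon_{r,d-1}\big).$$
Also $\epsilon_{r,0}\le C_0^r\|U_0\|_{3/2}$, and $\epsilon_{0,d}=0$ for $d\ge1$. By induction,
$$\epsilon_{r,d}\le(4C_0)^r2^{-d}\|U_0\|_{3/2}.$$

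The routine returns coordinate $(p,z)$ of $JU_{k',2m}(i)$, clipped to $[-2^{4k},2^{4k}]$ and computed within $2^{-k-2}$. This coordinate has weight at least $\frac34\mu^24^{-k}$ in the squared norm. Its error before clipping is therefore $O((8C_0)^k\mu)$, which is at most $2^{-k-1}$ for large $C$. The true value has $L^2$ norm $O(1)$, so clipping adds $O(2^{-4k/3})$. The total is at most $2^{-k}$ for large $k$.

### C.3 Space and locality

Unfold (5) into a tree of depth $O(k)$ and constant degree. The vector at a node is a sum of $O(1)$ terms. Each term is a child vector, possibly shifted, times a fixed rational function of inner products of children.

Consider the scalars $(S^jx)\cdot(S^{j'}x')$, where $x,x'$ are vectors at nodes of height at most $d$. Each is given by a formula of constant size in scalars of the same kind for height at most $d-1$. At the leaves, each is a sum of $2^{O(k)}$ products. Single coordinates expand in the same way. The value to be clipped is thus given by an arithmetic formula of depth $O(k)$, and Proposition 3 evaluates it in space $O(k)$.

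We do not write the formula down. To read a symbol, we follow at most $O(k)$ port permutations and moves, as dictated by its position. We then read whether a port is used, or call the routine for round $t_0$, and retrace our steps. Ports are converted to edge ranks by counting. All of this keeps $O(k)$ bits.

A recursive call goes $k$ rounds back, or reaches round 0, and multiplies the accuracy parameter by a constant. The kept bits form a geometric series. When a sample of $y_s$ is used, both their total and the sample parameter are therefore $O(k+t-s)$.

It remains to give the estimator for (3). Let $P'=2^{6k}$. The estimator evaluates $a$ on the vectors $P'^{-1/2}(\hat s_t(i;p,0))_{p\le P'}$ at the two endpoints, computed with accuracy parameter $12k$. It accumulates the three inner products in $O(k)$ bits.

With exact sketch coordinates, Proposition 1 shows that the error in $a$ exceeds $2^{-k-1}$ with probability $O(2^{-4k})$, independently of $h$. In expectation, at most $2^{k+1}n$ edges have $H_t\le k$.

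At a random vertex, some coordinate is wrong by more than $2^{-k-4}$ with probability $O(2^{-5k})$. Each such vertex affects at most $2^k$ edges of $\Gamma$. On the other edges the coordinate errors change $a$ by at most $2^{-k-2}$, since $a(x,x')$ is $3/2$-Lipschitz. Hence Definition 1 holds for large $k$. □

## D Proof of Theorem 4

**One stage.** Let $Q(\theta)$ be the upper tail of the standard normal distribution, and let $t=\lceil2\theta^2/Q(\theta)\rceil$. Draw $t$ independent Gaussian vectors. Give $x$ the index of the first one whose inner product with $x$ is at least $\theta$, or the index $t+1$ if there is none.

Take unit vectors $x,x'$ with inner product $\beta$, and put $\nu=2/|x+x'|$. One Gaussian vector captures both with probability at most $Q(\nu\theta)$. So they receive the same index with probability at most
$$p:=\frac{Q(\nu\theta)}{Q(\theta)}+e^{-2\theta^2}.$$
Since $\nu^2-1=q/(q-2)\le3$, we have $p=t^{-q/(q-2)+o(1)}$ as $\theta\to\infty$. Fix a large rational $\theta$, and make three further choices of constants, in this order.

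1. By continuity, choose $\delta>0$ so that changing the entries of the Gram matrix of $x,x'$ by at most $2\delta$ changes the collision probability by at most $p$. Run Theorem 3 with accuracy $\min\{\delta,\epsilon/2\}$.
2. Sketch the resulting vectors to a constant dimension. By Proposition 1, we can ensure that the Gram matrix of any given edge changes by more than $\delta$ with probability at most $p$.
3. Replace the Gaussian vectors in that dimension by rational approximations drawn from $O(1)$ bits. Make them fine enough that any vector of length in $[1/2,2]$ changes its index with probability at most $p$.

The stage uses $O(\log N)$ random bits and $t+1$ colors. Each edge inside $I$ is monochromatic with probability at most $5p$.

**All stages.** Choose the seeds of $r$ stages by a walk on the expander of Fact 1 with $\lambda=p$, and concatenate the colors. By the hitting property of expander walks [HLW06, Section 3], an edge is monochromatic in all stages with probability at most $(6p)^{r-1}$. Take the least $r$ for which this is at most $\epsilon/\Delta$. For large $\theta$, the number of colors is $(t+1)^r=O(\Delta^{1-2/q+\epsilon})$.

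The walk is described by $O(\log N)$ bits. We enumerate the walks and find one with at most $\epsilon n/2$ monochromatic edges. Uncoloring one endpoint of each proves the first claim.

**Large degrees.** For $q=3$ we adapt [Wig83]. Mark vertices pairwise independently, with a probability $\pi$ that is a power of 2 and lies between $n^{-3/4}/\epsilon$ and twice that value. We may assume that $n$ is large enough for $\pi\le1$. A vertex of degree greater than $n^{3/4}$ has no marked neighbor with probability at most $\epsilon$. So we can find a seed that marks at most $3\pi n$ vertices and leaves at most $3\epsilon n$ such vertices without a marked neighbor. We leave the latter uncolored.

Assign each vertex that has a marked neighbor to its first one. Each resulting class is bipartite, and [Rei08] lets us color it with two new colors in logarithmic space. This uses $O(n^{1/4})$ colors. The remaining vertices have degree at most $n^{3/4}$, and the first claim applies to them. Rescaling $\epsilon$ completes the proof. □

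## E Some useful propositions

**Proposition 1** ([AMS99]). *Let the entries of the sign vectors $\sigma_1,\dots,\sigma_P$ be uniform and jointly 4-wise independent. Then $\frac1P\sum_p\sigma_p(x)\sigma_p(x')$ has mean $x\cdot x'$ and variance at most $2|x|^2|x'|^2/P$.*

**Proposition 2.** *Let $G_0,\dots,G_{T-1}$ be real symmetric matrices of norm at most 1, let $0<\eta\le1$, and let $\rho>0$. Suppose that $F(\zeta)=(I+\zeta G_{T-1})\cdots(I+\zeta G_0)$ has norm at most $e^\rho$ on the circle $|\zeta-\eta|=\eta$. Then the largest eigenvalue of $\sum_tG_t$ is at most $2\sqrt{T\rho/\eta}$.*

*Proof.* On the circle $|\zeta|^2=2\eta\operatorname{Re}\zeta$, so $\|I+\zeta G_t\|^2\le1+4\operatorname{Re}\zeta$. For $\zeta\ne0$ on the circle, write $1/\zeta=\frac1{2\eta}+\mathrm is$. Then $\operatorname{Re}\zeta\le1/(2\eta s^2)$. With $B=\sqrt{T/(\eta\rho)}$,
$$\ln\|F(\zeta)\|\le\min\Big\{\rho,\frac T{\eta s^2}\Big\}\le\frac{2\rho B^2}{B^2+s^2}=\operatorname{Re}\chi(\zeta),\qquad\text{where }\chi(\zeta)=\frac{2\rho B\,\zeta}{1+(B-\frac1{2\eta})\zeta}.$$
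The function $\chi$ has no pole in the closed disc, because $\operatorname{Re}(1/\zeta)\ge\frac1{2\eta}$ at its nonzero points.

For a real unit vector $x$, the maximum principle gives $|x^\top F(\zeta)x\,e^{-\chi(\zeta)}|\le1$ in the disc. The expression inside the absolute value equals 1 at $\zeta=0$. Differentiating there along the positive real axis gives $x^\top(\sum_tG_t)x\le\chi'(0)=2\rho B$. □

**Proposition 3.** *Suppose that we can read an arithmetic formula of depth $O(k)$, with gates $+,-,\times,\div$, integer leaves of $O(k)$ bits, and no division by zero. Its value, clipped to $[-2^{4k},2^{4k}]$, can be computed within $2^{-k-2}$ in space $O(k)$.*

*Proof.* Carrying a numerator and a denominator at every gate gives two formulas without division, still of depth $O(k)$. Their values are integers of $2^{O(k)}$ bits. The three-register programs of [BC92] evaluate them modulo any $O(k)$-bit prime in space $O(k)$. Conversion from residues to binary, comparison, and integer division all take space logarithmic in the length of the numbers [CDL01, HAB02]. □
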